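# Feasible Descent for Mixed Complementarity Problems beyond the $P_0$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible descent framework of Ferris, Kanzow and Munson finds stationary points of a Fischer–Burmeister merit function. Such a point solves the mixed complementarity problem if the Jacobian block of the free variables is nonsingular and its Schur complement is a $P_0$-matrix. We replace this merit function by an implicitly regularized gap function, which is defined over any polyhedron and is smooth off the solution set. Feasibility and superlinear convergence at strongly regular solutions are preserved. With suitable regularizers, the global theory improves in three ways.

(a) For $P_0$ Jacobians, the nonsingularity assumption can be dropped.

(b) On a bounded box or polytope, it suffices that the Jacobian along each face has positive determinant at the points of that face, or alternatively that these matrices have no negative eigenvalues. If one of the determinants is negative, then after a constant shift of the mapping every merit function has a stationary point that is not a solution.

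(c) For $P_0$ Jacobians on a box and bounded data, the slope of the new function is at least a constant times its $n$th power. No merit function comparable to the residual admits a smaller uniform exponent, whereas the exact exponent for the Fischer–Burmeister residual is $3^n-1$. Global rates follow when the Jacobians are locally Lipschitzian and the iterates are bounded.

**Key words.** Mixed complementarity problems – feasible descent methods – gap functions – coherent orientation – global convergence

## 1. Introduction

Newton-type methods for complementarity problems need a safeguard for iterations in which the linearized problem gives no useful step. A gradient step for a merit function is the simplest one. Its value depends on whether stationary points of the merit function are solutions, and on how small the gradient can become away from the solution set. This paper addresses both questions.

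Let $K\subseteq\mathbb R^n$ be a nonempty polyhedron with normal cones $N(x)$, and let $F$ be continuously differentiable near $K$. We seek $x\in K$ with

$$0\in F(x)+N(x). \tag{1}$$

For a box $K=[l,u]$, where $l_i<u_i$ and bounds may be infinite, this is the mixed complementarity problem (MCP). We then write $I_f$ for the set of indices having no finite bound.

Ferris, Kanzow and Munson [5] combine a locally fast method with projected gradient steps for $\Psi=\frac12\|\Phi\|^2$, where $\Phi$ is a Fischer–Burmeister reformulation of the MCP. Their convergence theory consists of three statements [5, Theorems 3–5]:

- Accumulation points are stationary for $\Psi$ on $[l,u]$.
- A stationary point is a solution if $F'(x)_{I_fI_f}$ is nonsingular and its Schur complement is a $P_0$-matrix.
- Convergence to a strongly regular accumulation point is Q-superlinear.

Local assumptions have since been weakened considerably; see [9] for recent results and references. Our concern is the first two statements.

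Other standard merit functions need assumptions of a similar kind. Fukushima's regularized gap function [6] has no spurious stationary points when the Jacobian is positive definite; more refined pointwise conditions are given in [4, Chapter 10]. On boxes, the corresponding results use $P$-matrices [8] or $P_0$-matrices [18]. Singular Jacobians can also be treated by changing the merit function during the iteration. This is done through the gap parameter for monotone problems [16,19], and through Tikhonov regularization for $P_0$-functions [3,12,17].

We combine the regularized gap function with a Tikhonov term whose parameter is defined implicitly, and we use *this parameter itself* as the merit function $\tau$. Coupling a regularization parameter to the residual is an idea from [12,17]. Section 2 gives the construction.

Section 3 bounds the slope of $\tau$ from below by means of Robinson's theorem on coherent orientation [15]. One choice of regularizer covers the hypothesis of [5]. Another covers all $P_0$ Jacobians, including those with a singular free block.

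Section 4 presents the algorithm and the main result, Theorem 4. For bounded $K$, it replaces the $P_0$ condition by a determinant condition that involves only the faces containing the point in question. At an interior point of a box this is one determinant, rather than $2^n-1$ principal minors. The nonsingular form of the condition comes from Mas-Colell's univalence theorem [10]. It makes the normal map locally invertible, which is the setting of Ralph's path search for a nonsmooth residual [13]. Theorem 4 needs only projected gradient steps for global convergence, and it admits singular Jacobians.

Section 5 shows that negative determinants cannot be admitted by any merit function uniformly over constant shifts of $F$. It also proves that our slope exponent for $P_0$ Jacobians is optimal, and it strengthens [5, Theorem 3] to an inequality with a sharp exponent.

These are results about descent methods. Homotopy methods such as [1] avoid sign conditions on the Jacobian by giving up descent. As in [5], we do not guarantee that accumulation points exist when $K$ is unbounded, and our local result assumes strong regularity. We report no computations.

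A few words on notation are needed. Norms are Euclidean, and $\Pi$ is the projection onto $K$. A *merit function* is a continuous function $\rho\ge0$ on $K$ that vanishes exactly at the solutions and is, near every other point, the restriction of a $C^1$ function. Its *slope* at such a point is

$$\chi_\rho(x):=\operatorname{dist}\bigl(0,\nabla\rho(x)+N(x)\bigr).$$

A nonsolution with zero slope is a *spurious stationary point*. For a matrix $A$ and a nonempty face $G$ of a polyhedron (possibly the whole polyhedron), we put $A_G:=Z^TAZ$, where the columns of $Z$ form an orthonormal basis of the subspace parallel to $G$. Empty matrices have determinant one. For a box, the $A_G$ are the principal submatrices whose index sets contain $I_f$.

## 2. Regularized Reformulation of MCP

Fix $\lambda\in(0,1]$. For $x,b\in\mathbb R^n$, define

$$y:=\Pi(x-\lambda b),\qquad r:=\frac{x-y}{\lambda},\qquad v:=r-b\in N(y), \tag{2}$$

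and consider the scaled regularized gap function

$$g_\lambda(x,b):=\max_{w\in(x-K)/\lambda}\Bigl\{b^Tw-\tfrac12\|w\|^2\Bigr\}=b^Tr-\tfrac12\|r\|^2 .$$

We first collect its elementary properties, most of which go back to [6].

**Lemma 1.** *The function $g_\lambda$ has a Lipschitzian gradient, with $\nabla_bg_\lambda=r$ and $\nabla_xg_\lambda=-v/\lambda$. For $x\in K$, the following hold:*

*(a) $\|r\|^2\le\|r\|^2-2v^Tr=2g_\lambda(x,b)\le\|b+\nu\|^2$ for all $\nu\in N(x)$.*

*(b) $\sqrt{2g_\lambda(x,\cdot)}$ is Lipschitzian with constant one.*

*(c) $g_1(x,b)\le g_\lambda(x,b)$ and $g_{\lambda/2}(x,b)\le2g_\lambda(x,b)$.*

*Proof.* The first assertion follows from

$$g_\lambda(x,b)=\tfrac12\|b\|^2-\tfrac1{2\lambda^2}\operatorname{dist}(x-\lambda b,K)^2 .$$

For $x\in K$ we have $v^Tr\le0$ and $\nu^Tr\ge0$. The latter gives $g_\lambda\le(b+\nu)^Tr-\frac12\|r\|^2$, and (a) follows. Wherever $g_\lambda>0$, the $b$-gradient of $\sqrt{2g_\lambda}$ is $r/\sqrt{2g_\lambda}$, so (a) implies (b). Finally, the set $(x-K)/\lambda$ grows as $\lambda$ decreases, while

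$$\lambda g_\lambda(x,b)=\max_{z\in K}\{b^T(x-z)-\|x-z\|^2/(2\lambda)\}$$

is nondecreasing in $\lambda$. This proves (c). □

A *regularizer* is a mapping $R$ into $\mathbb R^n$, continuously differentiable near $K$, with $\|R(x)\|\le\frac12$ on $K$. Examples are $R=0$, the mapping with components $\arctan(x_i)/(\pi\sqrt n)$ and, for bounded $K$, the mapping $\eta(x-\bar x)$ with fixed $\bar x$ and small $\eta>0$. Put

$$f_t(x):=g_\lambda\bigl(x,F(x)+tR(x)\bigr),\qquad \delta_t(x):=\operatorname{dist}\bigl(0,\nabla f_t(x)+N(x)\bigr).$$

From now on, $y,r,v$ refer to (2) with $b=F(x)+tR(x)$. By Lemma 1,

$$\nabla f_t(x)=A^Tr-v/\lambda,\qquad A:=F'(x)+tR'(x). \tag{3}$$

For $x\in K$, we define $\tau(x)$ as the solution $t\ge0$ of

$$t=\sqrt{2f_t(x)}. \tag{4}$$

**Proposition 1.** *Equation (4) has a unique solution, and $\tau$ is a merit function. Moreover:*

*(a) $\frac23\sqrt{2f_0(x)}\le\tau(x)\le2\sqrt{2f_0(x)}\le2\|F(x)\|$.*

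*(b) If $a:=\sqrt{2f_t(x)}\le t$, then $\tau(x)\le t-\frac23(t-a)$.*

*(c) If $t=\tau(x)>0$, then $\nabla f_t(x)=\omega\nabla\tau(x)$ with $\omega\in[\frac12t,\frac32t]$. In particular, $\delta_t(x)=\omega\chi_\tau(x)$.*

*Proof.* By Lemma 1 (b), the right-hand side of (4) is a contraction of $[0,\infty)$ with modulus $\frac12$. Its fixed point is therefore unique and continuous in $x$. The difference quotients of $t\mapsto t-\sqrt{2f_t(x)}$ lie in $[\frac12,\frac32]$. Together with Lemma 1 (a), this gives (a) and (b). The same lemma shows that $f_0$, and hence $\tau$, vanishes exactly at the solutions.

At $t=\tau(x)>0$, the $t$-derivative of $\frac12t^2-f_t(x)$ is $\omega=t-r^TR(x)$. Since $\|r\|\le t$, we have $\omega\in[\frac12t,\frac32t]$. The implicit function theorem now gives smoothness and (c). □

Solving (4) requires no further evaluation of $F$. For a box, $f_t(x)$ is piecewise quadratic in $t$ with at most $2n$ breakpoints, so it suffices to sort these and solve one quadratic equation.

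When $R=\eta(x-\bar x)$ and the projection in (2) is inactive, $\tau$ is, up to scaling, the Funk metric of a ball evaluated at $(x,F(x))$. Statement (c) then corresponds to Okada's identity for that metric [11].

## 3. Stationary Points of the Merit Function

A matrix $A$ is *coherently oriented* on a polyhedron $Q$ if the determinants $\det A_G$ have the same nonzero sign for all faces $G$ of $Q$. In that case we put $\mu(A,Q):=\max_G\|A_G^{-1}\|$, where vertices contribute zero. Neither notion changes when $A$ is transposed.

**Proposition 2.** *If $A$ is coherently oriented on $Q$, then $q\in Az+N_Q(z)$ has a unique solution $z(q)$ for every $q$, and $z(\cdot)$ is Lipschitzian with constant $\mu(A,Q)$.*

*Proof.* By Robinson's theorem [15], the normal map $A\Pi_Q+I-\Pi_Q$ is a piecewise affine homeomorphism of $\mathbb R^n$. Hence $z(\cdot)$ is single-valued, continuous and piecewise affine. On the piece belonging to a face $G$, its linear part is $ZA_G^{-1}Z^T$. □

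The next lemma rests on the observation that $\lambda(\nabla f_t(x)+\nu)$, for $\nu\in N(x)$, is the difference of two values of the multifunction $A^T+N$.

**Lemma 2.** *Let $x\in K$ and $t\ge0$. Let $Q$ be a polyhedron that coincides with $K$ near $x$ and near $y$, for instance $Q=K$. If the matrix $A$ in (3) is coherently oriented on $Q$ and $\mu=\mu(A,Q)$, then*

$$2f_t(x)\le\bigl[(1+2\lambda\|A\|)\mu^2+2\lambda\mu\bigr]\,\delta_t(x)^2 .$$

*Proof.* Choose $\nu\in N(x)$ such that $e:=\nabla f_t(x)+\nu$ has norm $\delta:=\delta_t(x)$. By (2) and (3),

$$\lambda e=(A^Tx+\lambda\nu)-(A^Ty+v),$$

where $\lambda\nu\in N_Q(x)$ and $v\in N_Q(y)$. Proposition 2, applied to $A^T$, gives $\|x-y\|\le\mu\lambda\delta$. Thus $\|r\|\le\mu\delta$.

Next, $e^Tr=r^TAr-v^Tr/\lambda+\nu^Tr$ and $\nu^Tr\ge0$. Consequently,

$$-v^Tr\le\lambda\bigl(\delta\|r\|+\|A\|\|r\|^2\bigr).$$

It remains to insert both estimates into $2f_t(x)=\|r\|^2-2v^Tr$. □

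We apply this in three situations, each with an exponent $p$.

- **(A)** $K$ is a box and $E\subseteq I_f$. We have $R_i\equiv0$ for $i\in E$, and $R_i(x)=h_i(x_i)$ with $h_i'>0$ otherwise. The block $F'(x)_{EE}$ is nonsingular, and its Schur complement in $F'(x)$ is a $P_0$-matrix. Here $p=n-|E|$.
- **(B)** $K$ is a box, $R$ is as in (A) with $E=\emptyset$, and $F'(x)$ is a $P_*(\kappa)$-matrix. Here $p=1$.
- **(C)** $K$ is any polyhedron, $R'(x)$ is positive definite and $F'(x)$ is positive semidefinite. Here $p=1$.

Recall that $M$ is a $P_*(\kappa)$-matrix if for each $z$ there are weights $c_i\in[1,1+4\kappa]$ with $\sum_ic_iz_i(Mz)_i\ge0$.

With $E=I_f$, condition (A) is the hypothesis of [5, Theorem 3]. With $E=\emptyset$, it only asks that $F'(x)$ be a $P_0$-matrix. The latter is not enough for $\Psi$: for $F(x)=x^3-1$ on $\mathbb R$, the origin is a spurious stationary point.

By *the data* we mean $n$ and $\kappa$, upper bounds for $t$, $\|F(x)\|$, $\|F'(x)\|$, $\|R'(x)\|$ and $\|F'(x)_{EE}^{-1}\|$, and a positive lower bound $h$ for the numbers $h_i'(x_i)$. In case (C), $h$ is instead a lower bound for the eigenvalues of the symmetric part of $R'(x)$.

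**Theorem 1.** *Suppose that (A), (B) or (C) holds at $x\in K$. Then there is a constant $\Gamma$, depending only on the data, such that for $t>0$*

$$\sqrt{2f_t(x)}\le\Gamma t^{-p}\delta_t(x). \tag{5}$$

*If $x$ is not a solution, then*

$$\chi_\tau(x)\ge\frac{2}{3\Gamma}\,\tau(x)^p. \tag{6}$$

*In particular, $x$ is not a spurious stationary point of $\tau$.*

*Proof.* Write $M=F'(x)$. By Lemma 2, inequality (5) follows once we show that $A$ is coherently oriented on $K$ with $\mu(A,K)\le Ct^{-p}$.

In case (A), let $\Sigma$ be the Schur complement. Take an index set $S\supseteq I_f$ and put $S'=S\setminus E$. Then

$$\det A_{SS}=\det M_{EE}\cdot\det\bigl(\Sigma_{S'S'}+t\operatorname{diag}(h_i'(x_i))_{i\in S'}\bigr).$$

Expanding the last determinant in principal minors of $\Sigma$ shows that it is at least $(th)^{|S'|}$. Hence all $\det A_{SS}$ have the sign of $\det M_{EE}$. Since $|S'|\le p$ and $t$ is bounded, Cramer's rule gives $\|A_{SS}^{-1}\|\le Ct^{-p}$.

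In case (B), $M$ is a $P_0$-matrix, so coherent orientation follows as before. Let $w=A_{SS}z$. The submatrix $M_{SS}$ is again a $P_*(\kappa)$-matrix, so suitable weights satisfy

$$th\sum_ic_iz_i^2\le\sum_ic_iz_iw_i .$$

The Cauchy–Schwarz inequality yields $\|z\|\le\sqrt{1+4\kappa}\,\|w\|/(th)$.

In case (C), $z^TA_Gz\ge th\|z\|^2$ for every face $G$. Hence $\det A_G>0$ and $\|A_G^{-1}\|\le1/(th)$.

Finally, take $t=\tau(x)\le2\|F(x)\|$ in (5). By (4) and Proposition 1 (c), we get $t\le\frac32\Gamma t^{1-p}\chi_\tau(x)$, which is (6). □

## 4. Algorithmic Framework

Following [5], we assume that a local method, **Algorithm A**, is available with two properties:

(a) Whenever it returns a direction $d$ at $x\in K$, we have $x+d\in K$.

(b) If $x^*$ is a strongly regular solution in the sense of [14], it returns a direction at all $x\in K$ near $x^*$, and $\|x+d-x^*\|=o(\|x-x^*\|)$.

The Josephy–Newton method [7] is an example. Our framework has a *fixed* and an *adaptive* version. In iteration $k$, the functions $\tau$, $f_t$ and $\delta_t$ are formed with $\lambda=\lambda_k$, and $\lambda_{k+1}=\lambda_k$ unless stated otherwise.

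**Algorithm 1** *(Regularized Descent Framework)*

*(S.0) (Initialization)* Choose a regularizer $R$, $x^0\in K$, $\lambda_0\in(0,1]$ and $\beta,\gamma,\sigma\in(0,1)$. Put $k:=0$.

*(S.1) (Termination)* Compute $t_k:=\tau(x^k)$. If $t_k=0$, stop.

*(S.2) (Fast Step)* If Algorithm A returns a direction $d^k$, put $w:=x^k+d^k$ and $\hat x:=\Pi(w-F(w))$. If in addition $\tau(\hat x)\le\gamma t_k$, put $x^{k+1}:=\hat x$, increase $k$ and return to (S.1).

*(S.3) (Gradient Step)* Let $x^k(s):=\Pi(x^k-s\nabla f_{t_k}(x^k))$. Take the largest $s_k\in\{1,\beta,\beta^2,\dots\}$ with

$$f_{t_k}(x^k(s_k))\le f_{t_k}(x^k)-\sigma\nabla f_{t_k}(x^k)^T(x^k-x^k(s_k)), \tag{7}$$

and put $x^{k+1}:=x^k(s_k)$.

*(S.4) (Parameter Update)* In the adaptive version, put $\lambda_{k+1}:=\lambda_k/2$ if $\delta_{t_k}(x^k)\le\lambda_kt_k$. In both versions, increase $k$ and return to (S.1).

By Proposition 1 (c), step (S.3) searches along the projected gradient arc of $\tau$. We use the following standard facts about an arc $x(s)=\Pi(x-sq)$ with $x\in K$; see [2,4]. The function $\|x-x(s)\|$ is nondecreasing, the function $\|x-x(s)\|/s$ is nonincreasing, and

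$$q^T(x-x(s))\ge\|x-x(s)\|^2/s. \tag{8}$$

They imply that the search in (7) is finite; at a stationary point it gives $x^{k+1}=x^k$. Thus the algorithm is well-defined for every problem (1), and it evaluates $F$ only on $K$. If it stops, it has found a solution, so we assume that it does not.

With $a_k:=\sqrt{2f_{t_k}(x^{k+1})}\le t_k$, Proposition 1 (b) shows that a gradient step satisfies

$$\tau(x^{k+1})\le t_k-\tfrac23(t_k-a_k), \tag{9}$$

where $\tau$ is still formed with $\lambda_k$. We first treat the fixed version.

**Theorem 2.** *Let $\{x^k\}$ be generated by the fixed version.*

*(a) Every accumulation point is a solution or a stationary point of $\tau$. It is a solution if (A), (B) or (C) holds there.*

*(b) Suppose that one of these conditions holds throughout $K$, that $F'$ and $R'$ are locally Lipschitzian, and that $\{x^k\}$ is bounded. Then $t_k=O(k^{-1/(2p)})$ if $p\ge1$, and $t_k\to0$ linearly if $p=0$.*

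*Proof.* (a) The sequence $\{t_k\}$ decreases to some $t^*$. If $t^*=0$, all accumulation points are solutions. So let $t^*>0$. Then all late steps are gradient steps, and $t_k-a_k\to0$ by (9). Put $\Delta_k:=\|x^{k+1}-x^k\|$. From (7) and (8),

$$\sigma\Delta_k^2/s_k\le\tfrac12(t_k^2-a_k^2)\to0. \tag{10}$$

Consider a subsequence converging to $x^*$. Arguing as in [2], we show that $\Delta_k/s_k\to0$ along it. Otherwise $\Delta_k/s_k\ge c>0$ on a further subsequence, and there (10) gives $s_k\to0$. For the rejected stepsize $s=s_k/\beta$, we have $\|x^k-x^k(s)\|\ge c\beta s$. By (8),

$$\nabla f_{t_k}(x^k)^T(x^k-x^k(s))\ge c\beta\|x^k-x^k(s)\|.$$

Since $\nabla f_t(x)$ is jointly continuous in $(t,x)$, the linearization error at $x^k(s)$ is $o(\|x^k-x^k(s)\|)$. Hence $s$ eventually satisfies (7), a contradiction.

It follows that $x^{k+1}\to x^*$ along the subsequence. Moreover,

$$(x^k-x^{k+1})/s_k-\nabla f_{t_k}(x^k)\in N(x^{k+1}).$$

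Therefore, along the subsequence,

$$\delta_{t_{k+1}}(x^{k+1})\to0. \tag{11}$$

As $N$ has a closed graph, $\delta_{t^*}(x^*)=0$. Since $t^*=\tau(x^*)$, the point $x^*$ is stationary for $\tau$. The second assertion follows from Theorem 1.

(b) All iterates and all trial points in (S.3) lie in a compact convex subset of $K$. On this set, and for $0<t\le t_0$, the gradients $\nabla f_t$ have a common Lipschitz constant $L$, and (5) holds with a common $\Gamma$. Hence the stepsizes are bounded below by some $\underline s>0$, and a gradient step satisfies

$$\delta_{t_k}(x^{k+1})\le(1/\underline s+L)\Delta_k .$$

Combining this with (5) at $x^{k+1}$ and the inequality in (10), we obtain $t_k^2-a_k^2\ge c\,t_k^{2p}a_k^2$ for some $c>0$. Thus either $a_k\le t_k/2$ or $t_k-a_k\ge c\,t_k^{2p+1}/8$. By (9) and $t_k\le t_0$, there is $c'>0$ with

$$t_{k+1}\le t_k(1-c't_k^{2p}).$$

After decreasing $c'$, this also holds for fast steps. For $p=0$ it is linear convergence. For $p\ge1$ it gives $t_{k+1}^{-2p}\ge t_k^{-2p}+2pc'$, and the claim follows. □

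These rates carry over to the natural residual. Indeed, Lemma 1 and Proposition 1 give, for every $\lambda\in(0,1]$,

$$\|x-\Pi(x-F(x))\|\le\sqrt{2g_1(x,F(x))}\le\tfrac32\tau(x). \tag{12}$$

No error bound is assumed. For general $P_0$ Jacobians the rate is slow, and no better than that of a grid search. In cases (B) and (C), its exponent does not depend on $n$.

We next show that the local result of [5] is preserved.

**Theorem 3.** *Suppose that a sequence generated by either version has a strongly regular solution $x^*$ as an accumulation point. Then it converges to $x^*$ Q-superlinearly, and Q-quadratically if Algorithm A does.*

*Proof.* Let $x\in K$ be near $x^*$, and put $z=\Pi(x-F(x))$. Since $x-z-F(x)\in N(z)$, the point $z$ solves the linearization of (1) at $x^*$ with a perturbation of size $O(\|x-z\|)+o(\|x-x^*\|)$. Strong regularity and (12) therefore give

$$\|x-x^*\|\le C\tau(x),$$

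with $C$ independent of $\lambda$.

Now consider (S.2) at $x$. The projection is nonexpansive, so

$$\|\hat x-x^*\|=O(\|w-x^*\|)=o(\|x-x^*\|).$$

The vector $w-F(w)-\hat x$ lies in $N(\hat x)$ and tends to $-F(x^*)$ as $x\to x^*$. A polyhedron has finitely many normal cones, and all are closed. Hence $-F(x^*)\in N(\hat x)$ for $x$ near $x^*$. By Lemma 1 (a) and Proposition 1 (a),

$$\tau(\hat x)\le2\|F(\hat x)-F(x^*)\|=o(\tau(x)),$$

uniformly in $\lambda$. Thus, in some ball around $x^*$, the fast step is accepted and at least halves the distance to $x^*$. The sequence enters this ball and then stays in it. Both rates follow from $\|\hat x-x^*\|=O(\|w-x^*\|)$. □

We can now prove the main result. Its hypothesis restricts the Jacobian along a face only at the points of that face.

**Theorem 4.** *Let $K$ be bounded and $T:=2\max_K\|F\|$. Assume that*

$$\det\bigl(F'(x)+tR'(x)\bigr)_G>0\quad\text{for all faces }G\text{ of }K,\ \text{all }x\in G\text{ and all }t\in(0,T]. \tag{13}$$

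*Then, from any starting point, the adaptive version satisfies $t_k\to0$, and every accumulation point is a solution. If (13) also holds for $t=0$, the entire sequence converges Q-superlinearly.*

*Proof.* By Proposition 1 (a), $t_k\le T$ for all $k$.

Suppose first that $\lambda_k$ is halved finitely often. Then the run eventually agrees with one of the fixed version, and $t_k$ tends to some $t^*$. If $t^*>0$, all late steps are gradient steps, and (11) holds along a subsequence because $K$ is compact. This triggers another halving, a contradiction. Hence $t_k\to0$.

Now suppose that $\lambda_k$ is halved infinitely often. Fix $\varepsilon\in(0,T]$. For $z\in K$, let $Q_z$ be the tangent cone of $K$ at $z$, translated to $z$. Its faces are parallel to the faces of $K$ that contain $z$. By (13) and continuity, there is $\varrho_z>0$ with the following properties:

- $K$ and $Q_z$ coincide in the open ball $B(z,2\varrho_z)$.
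- For $x\in K\cap B(z,\varrho_z)$ and $t\in[\varepsilon,T]$, the matrix $A$ in (3) is coherently oriented on $Q_z$, with $\mu(A,Q_z)$ uniformly bounded.

Cover $K$ by finitely many balls $B(z,\varrho_z)$. For $x\in K$ and $t\le T$, we have

$$\|x-y\|\le\lambda\|F(x)+tR(x)\|\le\lambda T .$$

Thus, once $\lambda T$ is less than all the chosen radii, Lemma 2 applies at every $x\in K$ with one of the cones $Q_z$. We obtain a constant $\Gamma_\varepsilon$, independent of $\lambda$, such that

$$\sqrt{2f_t(x)}\le\Gamma_\varepsilon\,\delta_t(x)\qquad(x\in K,\ \varepsilon\le t\le T).$$

At a late halving iteration with $t_k\ge\varepsilon$, this would give $t_k\le\Gamma_\varepsilon\lambda_kt_k$. That is impossible, since $\lambda_k\to0$. Hence $t_k\to0$ along the halving iterations.

At such an iteration, (9), Lemma 1 (c) and Proposition 1 (a) give $t_{k+1}\le3\sqrt2\,t_k$. At all others, $t_{k+1}\le t_k$. So the whole sequence $\{t_k\}$ tends to zero.

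In both cases, (12) shows that every accumulation point $x^*$ is a solution. If (13) holds for $t=0$, then $F'(x^*)$ is coherently oriented on $Q_{x^*}$. By Proposition 2, $x^*$ is strongly regular, and Theorem 3 applies. □

Two choices of $R$ make the hypothesis explicit.

**Corollary 1.** *Let $K$ be bounded, and use the adaptive version.*

*(a) Let $R=0$. If $\det F'(x)_G>0$ for all faces $G$ and all $x\in G$, the iterates converge Q-superlinearly to a solution.*

*(b) Let $R=\eta(x-\bar x)$ with $\eta>0$. If $F'(x)_G$ has no negative real eigenvalue for any face $G$ and any $x\in G$, every accumulation point is a solution.*

*Proof.* Part (a) is immediate. In (b), the monic polynomial $s\mapsto\det(F'(x)_G+sI)$ has no positive root. It is therefore positive for $s>0$, which gives (13). □

Part (b) includes $P_0$ Jacobians on bounded boxes and monotone mappings on polytopes. Part (a) covers problems on which the framework of [5] can fail, as the following example shows.

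Let $K=[-1,1]^2$ and prescribe $F(0)=(1,1)^T$. In the notation of [5],

$$\nabla\Psi=(D_a+F'^TD_b)\Phi ,$$

where the diagonal matrices $D_a,D_b$ depend only on $x$ and $F(x)$. At the origin, they are negative multiples of the identity, so $D_a=\theta D_b$ with $\theta>0$. Take a diffeomorphism $\varphi$ of the plane that is the identity outside a small disc and satisfies $\varphi(0)=0$ and $\varphi'(0)=-\theta I$. It can be obtained by composing the flows of a rotation field and a dilation field, both cut off outside the disc.

For $F=\varphi+(1,1)^T$, the origin is stationary for $\Psi$ and is not a solution. On the other hand, $\det F'>0$ everywhere and $F'=I$ on the boundary. Hence Corollary 1 (a) applies from every starting point.

## 5. Sharpness Results

We first show that Corollary 1 (a) misses a necessary condition only by vanishing determinants.

**Theorem 5.** *Let $K$ be bounded, and suppose that $\det F'(\bar x)_G<0$ for some face $G$ and some $\bar x\in G$. Then there is $q\in\mathbb R^n$ such that every merit function for the problem with mapping $F+q$ has a spurious stationary point.*

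*Proof.* By continuity, we may assume that $\bar x$ lies in the relative interior of $G$. Choose $\nu$ in the relative interior of $N(\bar x)$, and put $q=-F(\bar x)-\nu$. The normal map

$$z\mapsto F(\Pi(z))+q+z-\Pi(z)$$

vanishes at $\bar x+\nu$. It is $C^1$ near this point, and its Jacobian determinant there is $\det F'(\bar x)_G<0$. Since it differs from the identity by a bounded map, it has degree one on large balls. Hence $\bar x$ is an isolated solution, and there is a second solution $x'$.

Let $\rho$ be a merit function. We use a mountain pass argument. Let $c$ be the infimum, over all paths in $K$ from $\bar x$ to $x'$, of the maximum of $\rho$ on the path. As $\bar x$ is isolated, $c>0$.

Suppose that $\rho$ has no spurious stationary point. By (8) and compactness, there are $s_0,c_1>0$ such that

$$\rho\bigl(\Pi(x-s\nabla\rho(x))\bigr)\le\rho(x)-c_1s\qquad\text{if }\rho(x)\ge c/4,\ 0\le s\le s_0 .$$

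Let $s$ vary continuously with $\rho(x)$, from zero at levels below $c/4$ to $s_0$ at levels above $c/2$. The resulting continuous self-map of $K$ fixes both solutions. It maps a nearly optimal path to a path on which $\rho<c$, a contradiction. □

Next we show that the exponent $p=n$ in (6) cannot be lowered for $P_0$ Jacobians with bounded data, even by a merit function tailored to $F$. On $K=[-2,2]^n$, let

$$F_1(x)=\varepsilon x_1,\qquad F_{i+1}(x)=4\varepsilon\Bigl(x_{i+1}-\sin\frac{x_i}{4\varepsilon}\Bigr)\quad(1\le i<n). \tag{14}$$

The Jacobian is triangular with positive diagonal, so it is a $P$-matrix. For $\varepsilon\le\frac14$ we have $\|F'\|\le2$ and $\|F\|=O(\varepsilon)$.

**Theorem 6.** *For every $C\ge1$ there is $C'=C'(n,C)$ such that the following holds for all small $\varepsilon>0$. If $\rho$ is a merit function for (14) with $C^{-1}\|F\|\le\rho\le C\|F\|$ on $[-\frac32,\frac32]^n$, then some point satisfies*

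$$\frac{\varepsilon}{2C^3}\le\rho(x)\le\frac\varepsilon C\qquad\text{and}\qquad\chi_\rho(x)\le C'\varepsilon^n .$$

*Proof.* Let $\Omega$ be the set of points of $[-\frac32,\frac32]^n$ that satisfy the stated bounds on $\rho$. On $\Omega$ we have $\|F\|\le\varepsilon$, and hence

$$|x_1|\le1,\qquad\Bigl|x_{i+1}-\sin\frac{x_i}{4\varepsilon}\Bigr|\le\frac14 . \tag{15}$$

Thus $\Omega$ is a compact subset of the interior of that cube. It contains the point $x^0$ with $x^0_1=C^{-2}$ and $F_2(x^0)=\dots=F_n(x^0)=0$.

Put $\xi:=\min_\Omega\|\nabla\rho\|$; we may assume $\xi>0$. By Peano's theorem, there is a solution of $\dot x=-\nabla\rho/\|\nabla\rho\|$ starting at $x^0$. It stays in $\Omega$ until it reaches the level $\varepsilon/(2C^3)$, and its length up to that point is at most $\varepsilon/(C\xi)$. At the endpoint, $x_1\le\ell:=1/(2C^2)$. So $x_1$ traverses an interval of length $\ell$.

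Whenever $x_i$ traverses an interval of length $\ell$, the sine in (15) passes between its extreme values at least $J:=\lfloor\ell/(4\pi\varepsilon)\rfloor-1$ times. By (15), $x_{i+1}$ then traverses $[-\frac34,\frac34]$ at least $J$ times, during nonoverlapping time intervals. By induction, the curve has length at least $\ell J^{n-1}$. Therefore

$$\xi\le\frac{\varepsilon}{C\ell J^{n-1}}=O(\varepsilon^n).\qquad\square$$

For small $\varepsilon$, Proposition 1 (a) shows that $\tau$ satisfies the comparability assumption with $C=2$.

We finally determine the exponent of the merit function used in [5]. With $\phi(a,b)=\sqrt{a^2+b^2}-a-b$, the component $\Phi_i$ equals

$$\phi(x_i-l_i,F_i),\quad-\phi(u_i-x_i,-F_i),\quad\phi\bigl(x_i-l_i,\phi(u_i-x_i,-F_i)\bigr)\quad\text{or}\quad-F_i,$$

according as $x_i$ has only a lower bound, only an upper bound, both or neither.

**Theorem 7.** *Let $K=[l,u]$, $m=n-|I_f|$ and $x\in K$. Assume that $F'(x)_{I_fI_f}$ is nonsingular and that its Schur complement $\Sigma$ is a $P_0$-matrix. Then*

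$$\operatorname{dist}\bigl(0,\nabla\Psi(x)+N(x)\bigr)\ge c\,\|\Phi(x)\|^{3^m}. \tag{16}$$

*Here $c>0$ depends only on $n$ and on upper bounds for $\|F(x)\|$, $\|F'(x)\|$, $\|F'(x)_{I_fI_f}^{-1}\|$ and the distances from $x$ to the finite bounds. With such a constant, the exponent cannot be lowered, even for affine $F$.*

*Proof.* In this proof, $c$ and $C$ denote varying positive constants of the stated kind. Put $z=D_b\Phi$, and choose $\nu\in N(x)$ such that $\delta:=\|D_a\Phi+F'(x)^Tz+\nu\|$ is the distance in (16).

Let $i\notin I_f$ and $\Phi_i\ne0$. By [5, Proposition 2 and Lemma 3], the entries $(D_a)_{ii}$ and $(D_b)_{ii}$ are negative and bounded. The inequality $|\partial_a\phi|+|\partial_b\phi|\ge2-\sqrt2$ shows that their sum is at most $-(2-\sqrt2)^2$. Moreover, $\Phi_i\ge0$ at a lower bound and $\Phi_i\le0$ at an upper bound, so $\nu_iz_i\ge0$. For $a\ge0$ and $(a,b)\ne0$, we have $|\phi(a,b)|\le2|b|$ and

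$$|\partial_a\phi(a,b)|\ge\frac{b^2}{2(a^2+b^2)}\ge\frac{\phi(a,b)^2}{8(a^2+b^2)} .$$

Applied to the outer $\phi$, this gives $|(D_a)_{ii}|\ge c\Phi_i^2$. Altogether,

$$d_i:=\frac{(D_a\Phi)_i+\nu_i}{z_i}\ge c\Phi_i^2,\qquad|\Phi_i|\le C(1+d_i)|z_i|. \tag{17}$$

Number the indices outside $I_f$ so that $\pi_i:=|\Phi_i|$ satisfies $\pi_1\ge\dots\ge\pi_m$, and put $\pi_{m+1}:=0$. On $I_f$ we have $D_a=0$, $D_b=-I$ and $\nu=0$. Eliminating the free block therefore gives

$$\|\Phi\|\le C(\delta+\pi_1),\qquad\bigl\|(D_a\Phi+\nu)_{\bar f}+\Sigma^Tz_{\bar f}\bigr\|\le C\delta, \tag{18}$$

where $\bar f$ denotes the remaining indices.

Let $\pi_j>0$ and $S=\{1,\dots,j\}$. By (18), the vector $(\operatorname{diag}(d_i)_{i\in S}+\Sigma_{SS}^T)z_S$ has norm at most $C(\delta+\pi_{j+1})$. The determinant of this matrix is at least $d_1\cdots d_j$, since $\Sigma$ is a $P_0$-matrix. Cramer's rule for $z_1$, Hadamard's inequality and (17) yield

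$$\pi_1\le C(\delta+\pi_{j+1})\prod_{i\le j}\bigl(1+d_i^{-1}\bigr).$$

Since the $\pi_i$ are bounded, it follows that

$$\pi_1\prod_{i\le j}\pi_i^2\le C(\delta+\pi_{j+1}). \tag{19}$$

Suppose that $\pi_1>0$ and that $\pi_i\ge c\pi_1^{3^{i-1}}$ for $i\le j$, which is true for $j=1$. Then the left-hand side of (19) is at least $c\pi_1^{3^j}$. Hence $\delta\ge c\pi_1^{3^j}$ or $\pi_{j+1}\ge c\pi_1^{3^j}$. As $\pi_{m+1}=0$, the first alternative occurs for some $j\le m$. Thus $\delta\ge c\pi_1^{3^m}$, which also holds if $\pi_1=0$. Together with (18) and the boundedness of $\Phi$, this proves (16).

For sharpness, the case $m=0$ is settled by $F(x)=x$. Otherwise it suffices to treat $m=n$, since free variables with $F_i=x_i$ can be appended. Let $K=\mathbb R^n_+$, $b_i=\varepsilon^{3^{i-1}}$ and

$$F_1(x)=b_1,\qquad F_{i+1}(x)=b_{i+1}+\theta_i(x_i-1).$$

The Jacobian is strictly triangular, and hence a $P_0$-matrix. At $x=(1,\dots,1)^T$, as $\varepsilon\to0$,

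$$\Phi_i\sim-b_i,\qquad z_i\sim b_i,\qquad(D_a\Phi)_i\sim\tfrac12b_i^3 .$$

These quantities do not depend on the $\theta_i$. Choose $\theta_i=-(D_a\Phi)_i/z_{i+1}$, which tends to $-\frac12$. Then the first $n-1$ components of $\nabla\Psi$ vanish. Hence $\|\nabla\Psi\|\sim\frac12\varepsilon^{3^n}$, whereas $\|\Phi\|\sim\varepsilon$. □

When the left-hand side of (16) vanishes, we recover [5, Theorem 3]. In terms of slopes, the exact exponent of $\|\Phi\|$ under the hypothesis of that theorem is $3^m-1$. Under the same hypothesis, Theorem 1 with $E=I_f$ gives the exponent $m$ for $\tau$.
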